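# A Short Proof of Edge Probability Recovery for Graph Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised link prediction can denoise a graph before a graph neural network (GNN) is trained on it. The main theorem of Dong and Kluger (2023) supports this practice: in a contextual stochastic block model, the learned graph propensity score (GPS) recovers every edge probability and is more informative than the observed edge. We give a short proof that never computes the limiting loss. One inequality compares the trained decoder with one competitor and reduces the claim to a bounded expectation on a single pair of nodes. The proof needs only integrable features and allows training edges to overlap with message passing edges. We also correct the theorem's information constant, which is false as printed.

## 1. Introduction

GNNs aggregate features along the edges of a graph, so noise in the edges enters every learned representation. One remedy is to fit a graph autoencoder (Kipf and Welling, 2016) and rewire the graph using its predicted edge probabilities. Dong and Kluger (2023) call these predictions graph propensity scores. Their Theorem 4.3, the only theorem in their main text, asserts that the scores are asymptotically exact in a balanced contextual stochastic block model (CSBM).

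Their proof finds the limit of each node embedding, substitutes these limits into the cross entropy, applies a second law of large numbers, and minimizes the result. The substitution requires an argument that they do not supply, because the loss is unbounded and involves a growing number of embeddings. We show that everything after the first step can be replaced by a single comparison.

**Our contributions.**

- We prove recovery of all edge probabilities without a limiting loss, a law of large numbers for the training pairs, or any uniform control of the embeddings. The complete proof is Appendix A.1.
- We show that the edge mutual information tends to $h(1/k)$, and determine exactly when it exceeds that of the observed graph.

A separate proposition, unused in the main proof, treats decoders fitted at each finite graph size.

## 2. Related works

**Graph convolution in block models.** Baranwal et al. (2021) and Ma et al. (2021) use the concentration of aggregated features around community centers to study node classification in the CSBM (Deshpande et al., 2018). We need only the elementary version for one node, and take that calculation from Dong and Kluger (2023).

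**Guarantees for link prediction.** Chung et al. (2024) estimate graphon edge probabilities with a specially designed linear GNN. Chen et al. (2026) bound score and classification errors by the excess link prediction risk of a bounded bilinear decoder, using strong convexity and uniform concentration. Both obtain rates for architectures different from the one considered here. The original proof of the GPS theorem is the only earlier one we know.

**Improving a predictor along its residual.** A predictor whose residual correlates with a test function can be improved by a small step along that function. This idea underlies gradient boosting (Friedman, 2001) and multicalibration (Hébert-Johnson et al., 2018; Błasiok et al., 2023a, Lemma 3.1). The closest precedent for our inequality is the logit update for cross entropy in Błasiok et al. (2023b). Imai and Ratkovic (2014) use the related view of likelihood equations as balance conditions for propensity scores. Our contribution is to apply this known idea to remove the limiting loss from the GPS analysis.

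## 3. Edge probability recovery by GPS

### 3.1. Problem statement

Fix $k\ge2$ and $p,q\in[0,1]$. As the original calculation also requires, assume $p+(k-1)q>0$. Put $C_{aa}=p$ and $C_{ab}=q$ for $a\ne b$. Write

$$\ell(x,u)=-x\log u-(1-x)\log(1-u),\qquad h(x)=\ell(x,x),$$

with $0\log0=0$.

**Definition 3.1.** (Simplified CSBM) *Node $i\in\mathbb N$ has the label $y_i\in\{1,\dots,k\}$ congruent to $i$ modulo $k$. Its feature $X_i\in\mathbb R^d$ has an integrable law depending only on $y_i$, and the community means $\mu_1,\dots,\mu_k$ are distinct. For $i\le j$, the entry $A_{ij}=A_{ji}$ is Bernoulli with parameter $P_{ij}=C_{y_iy_j}$. These features and entries are mutually independent. We observe the first $n$ nodes, and $n\to\infty$ through multiples of $k$.*

Each unordered pair of distinct nodes carries two indicators: $S_{ij}$ selects it for message passing, and $T_{ij}$ selects it for training. The vectors $(S_{ij},T_{ij})$ are i.i.d. and independent of $(A,X)$, with $\mathbb ES_{ij}=\alpha>0$ and $\mathbb ET_{ij}=\beta>0$. The original setting is the special case $S_{ij}T_{ij}=0$.

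Set $M_{il}=S_{il}A_{il}$ for $l\ne i$, and $M_{ii}=1$. A *decoder* is any continuous map $g:\mathbb R^d\times\mathbb R^d\to[0,1]$. The mean aggregation embeddings, the scores and the loss are

$$Y_i=\frac{\sum_{l\le n}M_{il}X_l}{\sum_{l\le n}M_{il}},\qquad \hat e_{ij}=g(Y_i,Y_j),\qquad L_n(g)=\frac1{n^2}\sum_{\substack{i,j\le n\\ i\ne j}}T_{ij}\,\ell\big(A_{ij},g(Y_i,Y_j)\big).$$

We suppress the dependence of $Y_i$ and $\hat e_{ij}$ on $n$.

Dong and Kluger model completed training by a minimizer of the almost sure limit of the loss. The following definition expresses this without assuming that a limit exists.

**Definition 3.2.** (Trained decoder) *A decoder $g$ is trained if, for every decoder $g'$, almost surely $L_n(g)\le L_n(g')+o(1)$.*

Every minimizer of the limiting loss satisfies this condition. This remains true if the loss is normalized by the number of training pairs, since that number is at most $n^2$.

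Finally, mutual information requires $P_{ij}$ to be random. Let $(U,V)$ be uniform on $\{1,\dots,n\}^2$ and independent of everything else. The *mean edge mutual information* of a random matrix $W$ is

$$\mathcal I(W)=I(W_{UV};P_{UV}).$$

For $W=A$, this does not depend on $n$ and equals the value computed by Dong and Kluger. One could instead number the nodes at random and form $n^{-2}\sum_{ij}I(W_{ij};P_{ij})$. That amounts to conditioning on $U\ne V$ and multiplying by $1-1/n$, which changes none of the limits below.

### 3.2. Theoretical analysis of GPS

**Theorem 3.3.** (Recovery and mean edge mutual information of GPS)

1. *With probability 1, for every trained decoder and all $i,j$, we have $\hat e_{ij}\to P_{ij}$.*
2. *If $p\ne q$, then $\mathcal I(\hat e)\to h(1/k)$ for every trained decoder. If also $\{p,q\}\ne\{0,1\}$, then, with $\bar p=(p+(k-1)q)/k$,*

$$h(1/k)>\mathcal I(A)\qquad\text{and}\qquad h(\bar p)>\mathcal I(A).$$

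The proof is in Appendix A.1. It rests on one observation. If the odds of a prediction $u$ are multiplied by $1+t$, where $|t|\le1/2$, the loss on an outcome $x$ increases by at most

$$t(u-x)+t^2.$$

This expression is bounded, even where the loss is infinite. When $x$ is Bernoulli with parameter $c$ and $t=(c-u)/2$, its mean is $-(c-u)^2/4$. A decoder that misses an edge probability can therefore be improved.

**The information constant.** The original theorem gives $h(\bar p)$ as the limit of $\mathcal I(\hat e)$. This equality is false in general, so we prove it with the corrected constant. For $k=3$, $p=0.7$ and $q=0.4$, the printed value is $\log2$, whereas every $W$ satisfies

$$\mathcal I(W)\le H(P_{UV})=h(1/3)<\log2.$$

The printed value is the entropy of $A_{UV}$, used in place of the entropy of $P_{UV}$. The printed inequality $h(\bar p)>\mathcal I(A)$ is retained in part 2.

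The two exclusions in part 2 are necessary for a strict information gain. If $p=q$, both mutual informations vanish. If $\{p,q\}=\{0,1\}$, then $A=P$ and there is no noise to remove.

**Comparison with the original proof.** Table 1 lists the steps that are removed. They are replaced by the inequality above and bounded convergence on finitely many fixed pairs.

Table 1: Ingredients of the two proofs.

| Ingredient | Dong and Kluger (2023) | Appendix A.1 |
|---|---|---|
| Strong law for one embedding | Used | Used |
| Replacing all embeddings by their limits inside an unbounded loss | Used without proof | Not needed |
| Strong law over the training pairs | Used | Not needed |
| Disjoint training and message passing edges | Invoked | Not needed |
| Computing and minimizing the limiting loss | Used | Not needed |
| A separate proposition evaluating $\mathcal I(A)$ | Used | Not needed |

## 4. Training at finite graph size

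Theorem 3.3 keeps the original order of operations: the graph grows first, and the loss is then minimized. The next result confirms that Definition 3.2 selects exactly the decoders found in the original proof. It also describes what happens in the opposite order. Define the community centers

$$z_a=\frac{(p-q)\mu_a+q\sum_b\mu_b}{p+(k-1)q}.\tag{1}$$

**Proposition 4.1.** (Empirical minimizers)

1. *A decoder is trained if and only if $g(z_a,z_b)=C_{ab}$ for all $a,b$. In particular, trained decoders exist.*
2. *Let $\mathcal G$ be an equicontinuous family of decoders containing a trained one. Let $g_n\in\mathcal G$ depend measurably on the data, with $L_n(g_n)\le\inf_{\mathcal G}L_n+o(1)$ almost surely. Then $\max_{i,j\le n}|g_n(Y_i,Y_j)-P_{ij}|\to0$ almost surely, and part 2 of Theorem 3.3 holds for these scores.*
3. *Suppose $p,q\in(0,1)$ and the features are nondegenerate Gaussians. Almost surely, for all large $n$, every minimizer of $L_n$ over all decoders outputs $A_{ij}$ on every training pair.*

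The proof is in Appendix A.2. Part 2 applies, for example, to all $K$-Lipschitz decoders with $K$ fixed and sufficiently large. Part 3 shows that recovery would be false if training meant unrestricted minimization at each finite $n$.

## 5. Conclusions

The GPS guarantee follows from the convergence of individual embeddings and one correction of the decoder's odds. When $p\ne q$, the scores attain the largest possible edge mutual information, $h(1/k)$.

**Limitations.** As in the original theorem, $p,q,k$ and $d$ are fixed, and training is assumed to succeed. We give no convergence rate and no analysis of gradient descent. The random matrix results in the appendix of Dong and Kluger (2023) concern their noise metric and are not treated here.

## References

Aseem Baranwal, Kimon Fountoulakis, and Aukosh Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. *arXiv:2102.06966*, 2021.

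Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, Adam Tauman Kalai, and Preetum Nakkiran. Loss minimization yields multicalibration for large neural networks. *arXiv:2304.09424*, 2023a.

Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, and Preetum Nakkiran. When does optimizing a proper loss yield calibration? *arXiv:2305.18764*, 2023b.

Ying Chen, Zhangyang Wang, and Yixuan He. From link prediction to linear community detection: A finite-sample guarantee for graph pretraining. *arXiv:2611.15778*, 2026.

Alan Chung, Amin Saberi, and Morgane Austern. Statistical guarantees for link prediction using graph neural networks. *arXiv:2402.02692*, 2024.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Yash Deshpande, Subhabrata Sen, Andrea Montanari, and Elchanan Mossel. Contextual stochastic block models. In *NeurIPS*, 2018.

Mingze Dong and Yuval Kluger. Towards understanding and reducing graph structural noise for GNNs. In *ICML*, PMLR 202:8202–8226, 2023.

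Jerome H. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232, 2001.

Úrsula Hébert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kosuke Imai and Marc Ratkovic. Covariate balancing propensity score. *Journal of the Royal Statistical Society, Series B*, 76(1):243–263, 2014.

Thomas N. Kipf and Max Welling. Variational graph auto-encoders. *arXiv:1611.07308*, 2016.

Yao Ma, Xiaorui Liu, Neil Shah, and Jiliang Tang. Is homophily a necessity for graph neural networks? *arXiv:2106.06134*, 2021.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

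## Appendix

## A. Proofs

### A.1. Proof of Theorem 3.3

**Theorem 3.3.** *With probability 1, $\hat e_{ij}\to P_{ij}$ for every trained decoder and all $i,j$. If $p\ne q$, then $\mathcal I(\hat e)\to h(1/k)$. If also $\{p,q\}\ne\{0,1\}$, both $h(1/k)$ and $h(\bar p)$ exceed $\mathcal I(A)$.*

*Proof.* **Embeddings.** Fix $i$. Within each community, the vectors $M_{il}(1,X_l)$, $l\ne i$, are i.i.d. and integrable. The strong law gives

$$\frac kn\sum_{l\le n}M_{il}(1,X_l)\longrightarrow\alpha\sum_bC_{y_ib}(1,\mu_b).$$

Dividing by the first coordinate shows that, almost surely, $Y_i\to z_{y_i}$ for every $i$.

There is a decoder $g^*$ with $g^*(z_a,z_b)=C_{ab}$ for all $a,b$. If $p=q$, take a constant. Otherwise, (1) gives $\Delta=\min_{a\ne b}\|z_a-z_b\|>0$, and we take $g^*(u,v)=q+(p-q)(1-\|u-v\|/\Delta)_+$.

**Recovery.** Let $g$ be trained, and define a competing decoder by

$$\psi=\frac{g^*-g}{2},\qquad g'=\frac{(1+\psi)g}{1+\psi g},\qquad\text{so that}\quad 1-g'=\frac{1-g}{1+\psi g}.$$

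We have $|\psi|\le1/2$, and $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$. Hence, for $x\in\{0,1\}$,

$$\ell(x,g')=\ell(x,g)+\log(1+\psi g)-x\log(1+\psi)\le\ell(x,g)+\psi\,(g-x)+\psi^2.$$

Summing over the training pairs gives $L_n(g')\le L_n(g)+R_n$, where

$$R_n=\frac1{n^2}\sum_{i\ne j}r_{ij},\qquad r_{ij}=T_{ij}\big[\psi\,(g-A_{ij})+\psi^2\big]\in[-1,1],$$

with $\psi$ and $g$ evaluated at $(Y_i,Y_j)$. Comparison with the constant decoder $1/2$ shows that $L_n(g)$ is eventually finite. Comparison with $g'$ then gives $\liminf R_n\ge0$ almost surely.

For a fixed pair $i\ne j$ with labels $a,b$, bounded convergence gives

$$\mathbb E\,r_{ij}\longrightarrow\beta\big[\psi\,(g-C_{ab})+\psi^2\big](z_a,z_b)=-\beta\,\psi(z_a,z_b)^2.$$

Permuting nodes within communities preserves the law of the data. Thus, at each $n$, all $(1+o(1))n^2/k^2$ such pairs have the same expectation. By Fatou's lemma,

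$$0\le\lim_n\mathbb E R_n=-\frac{\beta}{k^2}\sum_{a,b}\psi(z_a,z_b)^2.$$

Therefore $g(z_a,z_b)=C_{ab}$ for all $a,b$. By continuity, $\hat e_{ij}\to P_{ij}$ for all $i,j$ on the event that every $Y_i\to z_{y_i}$. This event does not depend on $g$.

**Information.** Let $p\ne q$. Then $P_{UV}$ equals $p$ with probability $1/k$ and $q$ otherwise, so

$$\mathcal I(W)=h(1/k)-H(P_{UV}\mid W_{UV}).$$

Guess $P_{UV}$ by rounding $\hat e_{UV}$ to the nearer of $p$ and $q$. By the same symmetry, the error probability $\varepsilon_n$ is a weighted average of the error probabilities of finitely many fixed pairs. Hence $\varepsilon_n\to0$. Fano's inequality for a two-valued variable (Cover and Thomas, 2006) gives $H(P_{UV}\mid\hat e_{UV})\le h(\varepsilon_n)\to0$.

If also $\{p,q\}\ne\{0,1\}$, one value of $P_{UV}$ allows both values of $A_{UV}$, and the other allows at least one of them. Neither variable is then a function of the other. Their mutual information is therefore strictly below both $H(P_{UV})=h(1/k)$ and $H(A_{UV})=h(\bar p)$. ∎

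### A.2. Proof of Proposition 4.1

Here we do compute the limiting loss. This supplies the substitution step of the original proof and permits the classical compactness argument for likelihood estimators (Wald, 1949).

*Proof.* **Uniform convergence.** Let $w_l$ be one coordinate of $(1,X_l)$. For a positive integer $B$, write $w_l=w_l'+w_l''$ with $w_l'=w_l\mathbf 1\{|w_l|\le B\}$.

Hoeffding's inequality (1963) bounds by $2e^{-2n\epsilon^2/B^2}$ the probability that a sum of at most $n$ independent centered variables, each confined to an interval of length $B$, exceeds $n\epsilon$ in absolute value. Apply it conditionally on $X$ to $\sum_{l\ne i}(M_{il}-\alpha P_{il})w_l'$. The omitted term $l=i$ has absolute value at most $B$. A union bound over $i$ and the Borel–Cantelli lemma give, almost surely,

$$\limsup_n\max_{i\le n}\frac1n\Big|\sum_{l\le n}(M_{il}-\alpha P_{il})w_l\Big|\le\lim_n\frac1n\sum_{l\le n}|w_l''|=\frac1k\sum_{a=1}^k\mathbb E|w_a''|.$$

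The right side vanishes as $B\to\infty$. The averages $n^{-1}\sum_lP_{il}w_l$ depend on $i$ only through $y_i$ and converge by the strong law. Consequently,

$$\max_{i\le n}\|Y_i-z_{y_i}\|\to0\quad\text{almost surely}.\tag{2}$$

**Parts 1 and 2.** Count the edges and the non-edges among ordered training pairs with labels $a,b$. By the strong law, these counts divided by $n^2$ tend to $\beta C_{ab}/k^2$ and $\beta(1-C_{ab})/k^2$. If one of these limits is zero, the corresponding count is almost surely zero for every $n$. Fix an outcome on which these facts and (2) hold.

Suppose $(g_n)$ is equicontinuous and $g_n(z_a,z_b)\to\Gamma_{ab}$ for all $a,b$ along a subsequence. By (2), $g_n(Y_i,Y_j)-\Gamma_{y_iy_j}\to0$ uniformly in $i,j\le n$ along it. Hence, along that subsequence,

$$L_n(g_n)\to F(\Gamma):=\frac\beta{k^2}\sum_{a,b}\ell(C_{ab},\Gamma_{ab})\in[0,\infty].$$

Gibbs' inequality states that $\ell(c,u)\ge h(c)$, with equality only at $u=c$. Thus $C$ is the unique minimizer of $F$, and $F(C)$ is finite. Constant sequences give the equivalence in part 1, and the decoder $g^*$ of Appendix A.1 gives existence.

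In part 2, comparison with a trained member of $\mathcal G$ gives $\limsup L_n(g_n)\le F(C)$. Every subsequential limit $\Gamma\in[0,1]^{k\times k}$ must therefore equal $C$. Compactness, equicontinuity and (2) give uniform recovery. The rounding error probability then tends to zero, so the information step of Appendix A.1 applies.

**Part 3.** For distinct $i,j,l$, the entries $M_{il}$ and $M_{jl}$ are independent Bernoulli variables with parameters in $\{\alpha p,\alpha q\}\subset(0,1)$. Two given rows of $M$ therefore agree with probability at most $\theta^{n-2}$, for some fixed $\theta<1$. By a union bound and Borel–Cantelli, all rows are almost surely distinct for large $n$.

Conditionally on $M$, distinct rows make $Y_i-Y_j$ a nondegenerate Gaussian, so the embeddings are almost surely distinct as well. Any values in $[0,1]$ prescribed at finitely many distinct points extend to a continuous $[0,1]$-valued function. Some decoder thus sends each $(Y_i,Y_j)$ to $A_{ij}$ and has zero loss. Every minimizer then has zero loss and outputs $A_{ij}$ on every training pair. ∎
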